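\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\ve}[1]{\mathbf{#1}}
\newcommand{\sig}{\boldsymbol{\sigma}}
\newcommand{\om}{\boldsymbol{\omega}}

\title{Capacity Pre-Log Loss in Two Rotation Models for Dual-Polarization Optical Fiber Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two discrete-time models for wavelength-division multiplexing over dual-polarization fiber are studied as interference channels. In both, the Kerr effect applies an input-dependent unitary rotation, and noise is added only at the receivers. The first model is the rotation part of the correlated phase-and-additive noise model of Garc\'ia-G\'omez and Kramer, with finite memory and all users coupled. Its sum capacity has the full high-power pre-log of 2 per user for two users, but at most 11/6 per user for three or more. The second model solves the Manakov equation without dispersion and four-wave mixing. Its pre-log is at most 15/8 per user for two or more users, and two users can achieve 5/4 each. One polarization gives pre-log 1 per user in this model, so the second polarization does not double the capacity. The upper bounds hold for all codes and follow from an estimate on near-integer distances between Stokes vectors.
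\end{abstract}

\section{Introduction}
The Kerr effect couples the two polarizations of an optical fiber, and computed rates per polarization are lower for dual-polarization (2-pol) links than for 1-pol links. For example, the peak rates for wavelength-division multiplexing (WDM) in~\cite{garcia} are 8.91 and about 9.18 bits/s/Hz/pol, respectively. Both numbers are lower bounds, and~\cite{garcia} accordingly calls the reduction from a factor of two ``apparent''. The upper bound $\log_2(1+\mathrm{SNR})$ per polarization~\cite{kramer,garcia} does not distinguish the two cases. This paper asks whether polarization coupling can cause a loss that no coding removes.

Cross-phase modulation (XPM) acts as a phase shift for 1-pol and as a unitary rotation for 2-pol~\cite{dar16,secondini}. The 2-pol correlated phase-and-additive noise (2pCPAN) model of~\cite{garcia} writes the rotation as the exponential of a quadratic form in the interfering symbols. The rotation is treated there as noise, but the other users could try to control it.

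For 1-pol such control is possible. Ghozlan and Kramer~\cite{ghozlan} choose the symbol energies so that every XPM phase is a multiple of $2\pi$. This \emph{interference focusing} gives all users the full high-power pre-log in their models. Outer bounds for 1-pol first-order perturbation models, which do not preserve energy, appear in~\cite{rama1,rama2}. We know of no earlier upper bound with a pre-log below 2 per user for a 2-pol rotation model in which all users may optimize their codes.

We prove such bounds for two models with noise at the receivers only. For the 2pCPAN rotation with finite memory and $K\ge2$ mutually coupled users, the full sum pre-log $2K$ is achievable if and only if $K=2$. For $K\ge3$ the sum pre-log is at most $11K/6$. For the Manakov equation without dispersion and four-wave mixing (FWM), it is at most $15K/8$ for all $K\ge2$, and at least $5/2$ for $K=2$. We do not determine the exact pre-log in the cases with a loss.

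The reason for the loss is geometric. A receiver whose polarization is rotated learns something about the interfering symbols, and this costs rate. The rotation disappears only if a sum of independently chosen Stokes vectors has a length close to a multiple of $2\pi$. We show that this forces sparse constellations, which also costs rate.

The first step is a genie-aided bound in the style of El Gamal and Costa~\cite{costa}. The second is an approximate, two-set relative of the Anning--Erd\H{o}s theorem on integer distances~\cite{anning}. We use Mattila's spherical averages~\cite{mattila} and van der Corput's differencing method. Fourier methods are applied to the opposite problem of avoiding near-integer distances in~\cite{konyagin,goenka}.

Sec.~\ref{sec:prelim} introduces notation, and Sec.~\ref{sec:models} gives the models and the theorems. Sec.~\ref{sec:count} counts the rotations consistent with an output, and Sec.~\ref{sec:focus} limits focusing. Sec.~\ref{sec:upper} proves the upper bounds and Sec.~\ref{sec:rates} the lower bounds. Sec.~\ref{sec:concl} lists open problems.

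\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
Logarithms have base 2, $\langle\cdot\rangle$ is expectation, and $\|\cdot\|$ is the Euclidean or operator norm. The power $P$ is large, and
\begin{equation}
N=\sqrt{P\log P}.
\end{equation}
The letter $C$ denotes a fixed constant. We write $A\lesssim B$ for $A=O(B)$, and $A\lessapprox B$ if a further fixed power of $\log N$ is allowed. Implied constants may depend on $C$, $K$, and the channel coefficients, including those called $\kappa$ below. They never depend on $P$, the block length, or the codes.

For $\ve x\in\mathbb C^2$, let $[\ve x]$ be $\ve x$ with its four real coordinates rounded to integers. A \emph{cell} is a unit cube on which $[\ve x]$ is constant. For $r\ge1$, a ball of radius $r$ meets $O(r^4)$ cells and a sphere of radius $r$ meets $O(r^3)$ cells.

\subsection{Stokes Vectors and Rotations}
Let $\sig=(\sig_1,\sig_2,\sig_3)$ be the Pauli matrices. Every Hermitian $2\times2$ matrix has the form $\ve H=\frac12(\tr(\ve H)\ve I+\ve t\cdot\sig)$, and we call $\ve t\in\mathbb R^3$ its Stokes vector. The eigenvalues of $\ve H$ are $(\tr\ve H\pm\|\ve t\|)/2$, and $\exp(j\ve H)=e^{j\tr(\ve H)/2}\ve V(\ve t)$ where
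\begin{equation}
\ve V(\ve t)=\cos\frac{\|\ve t\|}2\,\ve I+j\sin\frac{\|\ve t\|}2\,\frac{\ve t}{\|\ve t\|}\cdot\sig .
\label{eq:V}
\end{equation}
We measure the strength of this rotation by
\begin{equation}
\eta(\ve t)=|\sin(\|\ve t\|/2)|.
\end{equation}
The matrices $q_0\ve I+j\ve q\cdot\sig$ of $\mathrm{SU}(2)$ form a unit sphere in $\mathbb R^4$. For every unit vector $\ve e\in\mathbb C^2$, the map $\ve V\mapsto\ve V\ve e$ is an isometry from this sphere onto the unit sphere of $\mathbb C^2$.

Let $\ve s(\ve x)$ be the Stokes vector of $\ve x\ve x^H$. Then $\|\ve s(\ve x)\|=\|\ve x\|^2$, and $\ve s(\ve x)$ determines $\ve x$ up to a phase. By symmetry and by comparing volumes of balls, $\ve s$ maps Lebesgue measure on $\mathbb C^2$ to the measure
\begin{equation}
\frac{\pi}{4\|\ve s\|}\diff\ve s .
\label{eq:volume}
\end{equation}

\section{Dual-Polarization Rotation Models}\label{sec:models}
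Consider $K\ge2$ users with independent, uniform messages. Receiver $c$ decodes message $c$ from
\begin{equation}
\ve y_m^{(c)}=\ve M_m^{(c)}\ve x_m^{(c)}+\ve w_m^{(c)},\quad m=1,\dots,n.
\label{eq:channel}
\end{equation}
The noise vectors are independent and identically distributed (i.i.d.) circularly symmetric complex Gaussian (CSCG) with covariance $\ve I$. The inputs vanish outside the block and satisfy $\frac1n\sum_m\langle\|\ve X_m^{(c)}\|^2\rangle\le P$. The unitary matrices $\ve M_m^{(c)}$ are functions of the inputs. All coefficients are fixed and known to everyone.

Let $C_\Sigma(P)$ be the supremum of $\sum_cR_c$ over the rates achievable with vanishing average error probability. The \emph{sum pre-log} is $\limsup_{P\to\infty}C_\Sigma(P)/\log P$. It is at most $2K$.

\subsection{2pCPAN Rotation Model}
The rotation in~\cite[Sec.~IV]{garcia} can be written as
\begin{align}
\ve M_m^{(c)}&=\exp\left[j\ve H_m^{(c)}+j\tr\big(\ve H_m^{(c)}\big)\ve I\right]\label{eq:cpan}\\
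\ve H_m^{(c)}&=\sum_{c'\ne c}\sum_{k,k'}D^{(c,c')}_{k,k'}\,\ve x^{(c')}_{m+k}\big(\ve x^{(c')}_{m+k'}\big)^H.\nonumber
\end{align}
We assume that every array $D^{(c,c')}$ is nonzero, positive semidefinite, and finitely supported. The coefficients $D_{0,k,k'}$ of~\cite{garcia} form a Gram matrix of shifted pulses when the two polarizations of each user are synchronized. Their nonzero truncations to finitely many indexes thus satisfy our assumptions, for any pulse shape, dispersion, and delays between users. We omit the residual additive interference of~\cite{garcia}.

For one array $D$, let $k_*$ be the largest index with $\kappa=D_{k_*,k_*}>0$, and call $\ve z=\ve x_{k_*}$ the newest symbol. Completing the square gives
\begin{multline}
\sum_{k,k'}D_{k,k'}\ve x_k\ve x_{k'}^H\\
=\kappa(\ve z+\ve v)(\ve z+\ve v)^H+\sum_{k,k'<k_*}D'_{k,k'}\ve x_k\ve x_{k'}^H
\label{eq:square}
\end{multline}
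where $\ve v=\kappa^{-1}\sum_{k<k_*}D_{k,k_*}\ve x_k$. The Schur complement $D'_{k,k'}=D_{k,k'}-D_{k,k_*}D_{k_*,k'}/\kappa$ is positive semidefinite.

\subsection{Zero-Dispersion Model}
The exponential in~\eqref{eq:cpan} is derived to first order in the nonlinear coefficient $\gamma$. Our second model holds to all orders. Without dispersion, FWM, and noise, the Manakov equation for the WDM envelopes $\ve u_c$ is
\begin{equation}
\frac{\partial\ve u_c}{\partial z}=j\gamma f(z)\Big(\ve R+\sum_{c'\ne c}\|\ve u_{c'}\|^2\ve I\Big)\ve u_c
\end{equation}
where $f$ is the power profile and $\ve R=\sum_{c'}\ve u_{c'}\ve u_{c'}^H$. The derivative of $\ve u_c\ve u_c^H$ is $j\gamma f$ times the commutator of $\ve R$ with $\ve u_c\ve u_c^H$. Hence $\ve R$ and all $\|\ve u_c\|$ are constant in $z$. This is the known rotation about a fixed pivot~\cite{bononi}. Rectangular pulses and noise at the receivers give~\eqref{eq:channel} with
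\begin{align}
\ve M_m^{(c)}&=\exp\Big[j\ve H_m+jg\sum_{c'\ne c}\|\ve x_m^{(c')}\|^2\ve I\Big]\label{eq:zd}\\
\ve H_m&=g\sum_{c'=1}^K\ve x_m^{(c')}\big(\ve x_m^{(c')}\big)^H\nonumber
\end{align}
for a constant $g>0$. This is the 2-pol version of the model in~\cite[Sec.~III]{ghozlan}. Unlike in~\eqref{eq:cpan}, the matrix $\ve H_m$ includes the symbol of user $c$, which rotates its interferers while they rotate it.

\subsection{Capacity Bounds}
\begin{theorem}\label{th:cpan}
Consider the finite-memory model~\eqref{eq:cpan}.

(a) If $K\ge3$, the achievable rates of any three distinct users satisfy
\begin{equation}
R_a+R_b+R_c\le\tfrac{11}2\log P+O(\log\log P).
\end{equation}
The sum pre-log is thus at most $11K/6$.

(b) If $K=2$, both users can simultaneously achieve $(2-o(1))\log P$.
\end{theorem}

\begin{theorem}\label{th:zd}
Consider the zero-dispersion model~\eqref{eq:zd}.

(a) If $K\ge2$, the achievable rates of any two distinct users satisfy
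\begin{equation}
R_a+R_b\le\tfrac{15}4\log P+O(\log\log P).
\end{equation}
The sum pre-log is thus at most $15K/8$.

(b) If $K=2$, both users can simultaneously achieve $\frac54\log P-O(1)$.
\end{theorem}

The sum pre-log bounds follow by averaging over triples or pairs. For comparison, restrict all inputs to the form $(x,0)^T$. In~\eqref{eq:zd}, choosing $g|x|^2\in2\pi\mathbb Z$ removes all interference. A scalar Gaussian channel has pre-log 1 even if $|x|^2$ must be a multiple of a fixed constant~\cite[Thm.~5]{ghozlan}. The 1-pol sum pre-log is therefore $K$.

The same holds in~\eqref{eq:cpan} for the large-dispersion coefficients of~\cite{dar13} on a uniform frequency grid. These arrays are diagonal with nonzero entries $g/|c-c'|$, and one chooses $g|x|^2\in2\pi(K-1)!\,\mathbb Z$. In both cases the second polarization does not double the high-power sum capacity, where~\eqref{eq:cpan} requires $K\ge3$.

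\section{Counting Rotations}\label{sec:count}
\begin{lemma}\label{lem:cells}
Fix $\ve v$ and consider the $\ve z$ with $\|\ve z+\ve v\|\le CN$.

(a) Those with $\|\ve z+\ve v\|\ge\rho\ge4$ and with $\ve s(\ve z+\ve v)$ in a given ball of radius $CN$ meet $O(N^3/\rho^2)$ cells.

(b) Those with $\ve s(\ve z+\ve v)$ within distance $w\ge N$ of a given line meet $O(w^2\log N)$ cells.
\end{lemma}
\begin{proof}
A cell has diameter 2, so $\ve s(\ve z+\ve v)$ varies by $O(N)$ on it. The cells in question thus lie in a set of the same form with other constants, and it suffices to bound its volume with~\eqref{eq:volume}. This gives (a) directly. For (b), the region $\|\ve s\|\le w$ contributes $O(w^2)$. So does each of the $O(\log N)$ shells $2^iw<\|\ve s\|\le2^{i+1}w$.
\end{proof}

Fix a maximal $1/N$-separated subset of $\mathrm{SU}(2)$, and let $\hat{\ve V}(\ve t)$ be an element nearest to $\ve V(\ve t)$. Let $T(\ve t)$ be the power of two with
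\begin{equation}
T(\ve t)\le1+\|\ve t\|<2T(\ve t).
\end{equation}
For a unitary $\ve M$ and an input $\ve x=\|\ve x\|\ve e$ with $\|\ve x\|\le N$, define the \emph{refined output}
\begin{equation}
G=\big(\lfloor\|\ve x\|\rfloor,\,[N\ve M\ve e]\big)
\end{equation}
where $\ve e$ is a fixed unit vector if $\ve x=\ve 0$. It takes $O(N^4)$ values and determines $\ve M\ve x$ to within distance 2.

\begin{lemma}\label{lem:rot}
Fix $\ve t_0$ and consider the $\ve t$ with $\|\ve t\|\le CN^2$.

(a) Fix $\ve x$, $G$, $\ve v$, $\kappa>0$, and $\eta\in[N^{-1/2},1]$. Suppose $\eta\le\eta(\ve t)\le2\eta$, and $e^{j\phi}\ve V(\ve t)$ has refined output $G$ at $\ve x$ for some $\phi$. Suppose also that $\|\ve z+\ve v\|\le CN$ and
\begin{equation*}
\|\ve t-\ve t_0-\kappa\ve s(\ve z+\ve v)\|\le CN.
\end{equation*}
Then $(\hat{\ve V}(\ve t),[\ve z])$ has $\lessapprox N^3/\eta$ possible values.

(b) Fix $T$. If $T(\ve t)=T$, $\eta(\ve t)\le N^{-1/2}$, and $\|\ve t-\ve t_0\|\le CN$, then $\hat{\ve V}(\ve t)$ has $O(N^{9/2}/T^2)$ possible values.
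\end{lemma}
\begin{proof}
(a) The value $G$ determines $\ve V(\ve t)\ve e$ up to a phase and an error $O(1/N)$. By the isometry, $\ve V(\ve t)$ is within $O(1/N)$ of a fixed great circle. It is also within $O(\eta)$ of $\pm\ve I$. There are thus $O(\eta N)$ choices of $\hat{\ve V}(\ve t)$.

Each choice determines the vector part $\ve q$ of $\ve V(\ve t)$ to within $1/N$. By~\eqref{eq:V}, $\ve q$ is parallel to $\ve t$ and $\|\ve q\|\ge\eta$. Hence $\ve t$ makes an angle $O(1/(\eta N))$ with a known line, and $\ve s(\ve z+\ve v)$ is within $O(N/\eta)$ of a known line. Lemma~\ref{lem:cells}(b) leaves $\lessapprox N^2/\eta^2$ cells.

(b) The directions of the admissible $\ve t$ lie in a cap of radius $O(N/T)$. So $\ve q$ lies in a cylinder of length $2N^{-1/2}$ and radius $O(N/T)$. As $T\lesssim N^2$, the cylinder is covered by $O(N^{1/2}(N^2/T)^2)$ balls of radius $1/N$. Finally, both branches of $q_0=\pm(1-\|\ve q\|^2)^{1/2}$ are Lipschitz for $\|\ve q\|\le N^{-1/2}$.
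\end{proof}

\section{Limits of Interference Focusing}\label{sec:focus}
Moving a symbol of norm $N$ inside its cell moves its Stokes vector by order $N$, which is many periods of $\eta$. A transmitter can therefore adjust the rotation angle at almost no cost. The bounds in this section hold for every such adjustment.

\subsection{Spherical Averages}
Let $\hat\mu(\boldsymbol\xi)=\int e^{j\boldsymbol\xi\cdot\ve a}\diff\mu(\ve a)$, and let $\mathrm d\om$ be the uniform probability measure on the unit sphere of $\mathbb R^3$. Under this measure $\om\cdot\ve h$ is uniform on $[-\|\ve h\|,\|\ve h\|]$.

\begin{lemma}\label{lem:sphere}
Let $\mu$ be a positive measure on $\mathbb R^3$ of mass at most 1, supported in a ball of radius $r\ge N^{3/2}$. Suppose every ball of radius $N$ has mass at most $\beta$. Then for all $\lambda\ge1/2$
\begin{equation}
\int|\hat\mu(\lambda\om)|^2\diff\om\lesssim r\beta N^{-3/2}.
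\end{equation}
\end{lemma}
\begin{proof}
Choose $\ell\in[N^{3/2},N^{3/2}+4\pi]$ with $\lambda\ell\in2\pi\mathbb Z$. For fixed $\om$, let $F(y)$ be the integral of $e^{j\lambda\om\cdot\ve a}\diff\mu(\ve a)$ over the slab $y\le\om\cdot\ve a<y+\ell$. Then $\hat\mu(\lambda\om)=\ell^{-1}\int F(y)\diff y$, and $F$ vanishes outside an interval of length $2r+\ell$. With $\ve h=\ve a-\ve a'$, the Cauchy--Schwarz inequality gives
\begin{equation*}
|\hat\mu(\lambda\om)|^2\lesssim\frac r\ell\iint\Big(1-\frac{|\om\cdot\ve h|}\ell\Big)^{+}e^{j\lambda\om\cdot\ve h}\diff\mu(\ve a)\diff\mu(\ve a').
\end{equation*}
The average of the integrand over $\om$ is
\begin{equation}
\frac1{\|\ve h\|}\int_0^{\|\ve h\|}(1-x/\ell)^+\cos(\lambda x)\diff x.
\label{eq:kernel}
\end{equation}
For $\|\ve h\|\ge\ell$ this equals $(1-\cos\lambda\ell)/(\lambda^2\ell\|\ve h\|)=0$. Otherwise its magnitude is at most $\min(1,2/\|\ve h\|)$ by the second mean value theorem.

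Fix $\ve a$. A ball of radius $2^iN$ has mass $O(8^i\beta)$, so the integral of the magnitude of~\eqref{eq:kernel} over $\ve a'$ is
\begin{equation*}
\lesssim\beta+\sum_{i\ge0:\,2^iN\le\ell}\frac{8^i\beta}{2^iN}\lesssim\beta\Big(1+\frac{\ell^2}{N^3}\Big)\lesssim\beta.
\end{equation*}
Integrating over $\ve a$ completes the proof.
\end{proof}

For $r=N^2$ the factor multiplying $\beta$ is $r^{1/4}$. For the paraboloid, this exponent follows up to an arbitrarily small loss from Du and Zhang~\cite[Thm.~1.6]{du}.

\subsection{Near-Integer Distances}
Two symbols of norm $O(N)$ can occupy order $N^8$ pairs of cells. The next lemma shows that focusing essentially restricts them to $\lessapprox N^7$ pairs.

\begin{lemma}\label{lem:list}
Let $(\ve Z_1,\ve A_1)$ and $(\ve Z_2,\ve A_2)$ be independent random elements of $\mathbb C^2\times\mathbb R^3$, and let $\ve t=\ve A_1+\ve A_2$. Fix $\ve v_i$, $\ve a_i$, and $\kappa_i>0$. Let $\mathcal E_i$ be the event that
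\begin{align}
N^{3/4}\le\|\ve Z_i+\ve v_i\|&\le CN\nonumber\\
\|\ve A_i-\ve a_i-\kappa_i\ve s(\ve Z_i+\ve v_i)\|&\le CN.\label{eq:approx}
\end{align}
There are lists $\Lambda_T$ of pairs of cells with $|\Lambda_T|\lessapprox T^2N^3$ such that the event
\begin{multline}
\mathcal E_1\cap\mathcal E_2\cap\big\{\|\ve t\|\le CN^2,\ \eta(\ve t)\le(\log N)^{-2},\\
([\ve Z_1],[\ve Z_2])\notin\Lambda_{T(\ve t)}\big\}
\label{eq:bad}
\end{multline}
has probability $O(1/\log N)$.
\end{lemma}
\begin{proof}
Let $\pi_i$ be the distribution of $[\ve Z_i]$. Put a pair of cells in $\Lambda_T$ if the product of their probabilities is at least
\begin{equation*}
\tau_T=T^{-2}N^{-3}(\log N)^{-16}.
\end{equation*}
Then $|\Lambda_T|\le1/\tau_T$.

The part of $\mathcal E_i$ with $\pi_i([\ve Z_i])<N^{-5}$ has probability $O(1/N)$, and we discard it. Split the rest into $O(\log^2N)$ classes
\begin{equation*}
\rho_i\le\|\ve Z_i+\ve v_i\|<2\rho_i,\qquad p_i\le\pi_i([\ve Z_i])<2p_i
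\end{equation*}
with $\rho_i\ge N^{3/4}$. Let $\mu_i$ be the law of $\ve A_i$ restricted to one class, without normalization, and let $|\mu_i|$ be its mass. It is supported in a ball of radius $O(\rho_i^2)$. By Lemma~\ref{lem:cells}(a), balls of radius $N$ have mass $O(p_iN^3/\rho_i^2)$. The factors $\rho_i^2$ cancel in Lemma~\ref{lem:sphere}, so the spherical average of $|\hat\mu_i|^2$ is $O(p_iN^{3/2})$. For $\lambda\ge1/2$, the Cauchy--Schwarz inequality now gives
\begin{align}
\left|\iint\frac{\sin\lambda\|\ve t\|}{\|\ve t\|}\diff\mu_1\diff\mu_2\right|
&=\lambda\left|\int\hat\mu_1(\lambda\om)\hat\mu_2(\lambda\om)\diff\om\right|\nonumber\\
&\lesssim\lambda N^{3/2}\sqrt{p_1p_2}.\label{eq:bias}
\end{align}

We next bound the indicator of focusing by a combination of these kernels. Let $L=\lfloor\log^2N\rfloor$ and define the nonnegative functions
\begin{align*}
w(x)&=\left(\frac{\sin(x/4)}{x/4}\right)^2\\
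F_L(x)&=\left(\frac{\sin(Lx/2)}{L\sin(x/2)}\right)^2=\frac1L\sum_{|k|<L}\Big(1-\frac{|k|}L\Big)\cos kx.
\end{align*}
We have $w(x/T)\ge1/2$ for $0\le x\le2T$, and $F_L(x)\ge4/\pi^2$ if $|\sin(x/2)|\le1/L$. Direct integration gives
\begin{equation}
w\Big(\frac xT\Big)\cos kx=4T\int_{-1/2}^{1/2}\sgn(v)\frac{\sin((k+v/T)x)}x\diff v.
\label{eq:window}
\end{equation}
For $k\ge1$ and $T\ge1$, all frequencies in~\eqref{eq:window} are at least $1/2$. Integrate $w(\|\ve t\|/T)F_L(\|\ve t\|)$ against $\mu_1\times\mu_2$, and apply~\eqref{eq:bias} to the terms with $k\ne0$. The set where $T(\ve t)=T$ and $\eta(\ve t)\le1/L$ then has measure
\begin{equation}
\lesssim\frac{|\mu_1||\mu_2|}L+LTN^{3/2}\sqrt{p_1p_2}.
\label{eq:classbound}
\end{equation}

Only pairs of classes with $p_1p_2<\tau_T$ contribute to~\eqref{eq:bad}. For these, the second term in~\eqref{eq:classbound} is at most $(\log N)^{-6}$. There are $O(\log^4N)$ pairs of classes, and the products $|\mu_1||\mu_2|$ sum to at most 1. Each of the $O(\log N)$ values of $T$ thus contributes $O((\log N)^{-2})$.
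\end{proof}

\section{Upper Bounds}\label{sec:upper}
\subsection{Entropy Bounds}\label{sec:entropy}
We fix $P$, let $n\to\infty$, and absorb the terms from Fano's inequality in $O(n)$. Both proofs use the following facts.

\subsubsection{Rounding}
Let $U$ be the block of rounded noiseless outputs of a receiver with output $\ve Y$. Let $A$ and $B$ be functions of the inputs and of randomness independent of the noise. Then
\begin{equation}
I(A;\ve Y|B)\le I(A;U|B)+O(n)
\label{eq:round}
\end{equation}
because $I(A;\ve Y|U,B)\le h(\ve Y-U)-h(\ve W)=O(n)$.

\subsubsection{Chain rules}
For discrete $Q$ and $U$ we have
\begin{equation}
I(A;U|B)+H(Q|A,B)\le H(U|B)+H(Q|U,A,B).
\label{eq:genie}
\end{equation}
If a discrete $G$ determines $U$ up to $O(1)$ possibilities, then
\begin{align}
H(U)+H(Q|U,B)&\le H(U,G)+H(Q|G,B)\nonumber\\
&\le H(G)+H(Q|G,B)+O(1).\label{eq:refine}
\end{align}

\subsubsection{Overflow}
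Say that time $m$ \emph{overflows} if any symbol entering $\ve y_m^{(1)}$ has norm above $N$. Call this event $\mathcal O_m$. The memory is finite, so Markov's inequality gives $\epsilon=\frac1n\sum_m\Pr[\mathcal O_m]\lesssim1/\log P$. Let $\ve Z_m$ be any sequence with average power at most $P$. The maximum entropy bound and concavity give
\begin{equation}
\frac1n\sum_m\Pr[\mathcal O_m]H([\ve Z_m]\,|\,\mathcal O_m)\lesssim\epsilon\log\Big(2+\frac P\epsilon\Big)\lesssim1.
\label{eq:overflow}
\end{equation}

\subsubsection{Cases}
We split each time into $O(\log N)$ cases. Conditioning an entropy on the case changes it by $O(\log\log N)$. Within a case we only count values. Independence is used only in Lemma~\ref{lem:list}, before conditioning on the case.

\subsection{2pCPAN Rotation Model}
We prove Theorem~\ref{th:cpan}(a) for users 1, 2, and 3. Let $B$ collect the inputs of the remaining users.

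Given the inputs of all users other than $c$, the matrices $\ve M_m^{(c)}$ are known. Moreover, $\ve Y_m^{(c)}-\ve M_m^{(c)}[\ve X_m^{(c)}]$ has bounded power. The argument for~\eqref{eq:round} thus gives $nR_c\le H([\ve X^{(c)}])+O(n)$.

Let $U$ be the rounded noiseless output of receiver 1. Let $Q=([\ve X^{(2)}],[\ve X^{(3)}])$, which is independent of $(\ve X^{(1)},B)$. From~\eqref{eq:round} and~\eqref{eq:genie},
\begin{equation*}
n(R_1+R_2+R_3)\le H(U)+H(Q|U,\ve X^{(1)},B)+O(n).
\end{equation*}

For $c=2,3$, let $\ve Z_{c,m}$ be the newest symbol of user $c$ in $\ve H_m^{(1)}$, and set $Q_m=([\ve Z_{2,m}],[\ve Z_{3,m}])$. Let $B_m$ consist of $B$, $\ve X^{(1)}$, and the rounded symbols of each user $c=2,3$ that precede $\ve Z_{c,m}$. The $Q_m$ cover all but boundedly many symbols of $Q$, each of entropy $O(\log(nP))$. Hence
\begin{multline}
n(R_1+R_2+R_3)\\
\le\sum_m\big\{H(U_m)+H(Q_m|U_m,B_m)\big\}+O(n).
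\label{eq:single1}
\end{multline}

Fix $m$ and a value of $B_m$, and write $\ve Z_c=\ve Z_{c,m}$. The codewords of users 2 and 3 remain independent. The Stokes vector of $\ve H_m^{(1)}$ is $\ve t=\ve A_2+\ve A_3$, where $\ve A_c$ is the contribution of user $c$ and the known contribution of $B$ is included in $\ve A_2$.

Suppose there is no overflow. Then $\|\ve t\|\lesssim N^2$, and $U_m$ has $O(N^4)$ values. Rounding the older symbols in~\eqref{eq:square} changes the matrix by $O(N)$. So~\eqref{eq:approx} and $\|\ve Z_c+\ve v_c\|\le CN$ hold with $\ve a_c$ and $\ve v_c$ determined by $B_m$. Take the lists of Lemma~\ref{lem:list} for the conditional law given $B_m$, and use the first case below that applies.

\begin{enumerate}
\item $\|\ve Z_c+\ve v_c\|<N^{3/4}$ for $c=2$ or $c=3$. Then $Q_m$ has $O(N^7)$ values.
\item $\eta(\ve t)>(\log N)^{-2}$. Split this case by the dyadic size of $\eta(\ve t)$, and replace $U_m$ with the refined output $G$ using~\eqref{eq:refine}. There are $O(N^4)$ values of $[\ve Z_3]$, and each fixes $\ve A_3$ to within $O(N)$. Lemma~\ref{lem:rot}(a) then leaves $\lessapprox N^3$ values of $[\ve Z_2]$. So $Q_m$ has $\lessapprox N^7$ values given $(G,B_m)$.
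\item $Q_m\in\Lambda_{T(\ve t)}$. The lists with $T\lesssim N^2$ contain $\lessapprox N^7$ pairs in total.
\item The remaining case has probability $O(1/\log N)$ by Lemma~\ref{lem:list}. Its entropies are $O(\log N)$, so it contributes $O(1)$.
\end{enumerate}

In the first three cases the term in braces in~\eqref{eq:single1} is at most $(4+7)\log N+O(\log\log N)$. Overflow contributes $O(1)$ on average by~\eqref{eq:overflow}. Substituting $N^2=P\log P$ proves the claim.\hfill$\square$

\subsection{Zero-Dispersion Model}
We prove Theorem~\ref{th:zd}(a) for users 1 and 2. A user can now change its own output by moving a symbol inside its cell. We therefore count outputs instead of inputs.

Let $B$ collect the remaining inputs. Let each receiver multiply its outputs by factors $e^{j\Theta_{c,m}}$ with i.i.d. uniform phases that it knows. Let $U_{c,m}$ be the resulting rounded noiseless outputs. Give $B$ and all phases to both receivers, and give $\ve X^{(1)}$ to receiver 2. We apply~\eqref{eq:round} and~\eqref{eq:genie} and then drop conditioning to obtain
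\begin{multline}
n(R_1+R_2)\le\sum_m\big\{H(U_{1,m}|B)\\
+H(U_{2,m}|U_{1,m},\ve X_m^{(1)},B)\big\}+O(n).
\label{eq:single2}
\end{multline}

Fix $m$ and a value of $B$. Absorbing all scalar phases into the inputs gives
\begin{equation*}
U_{c,m}=[\ve V(\ve t)\ve Z_c],\qquad\ve t=g\ve s(\ve Z_1)+g\ve s(\ve Z_2)+\ve t_0
\end{equation*}
where $\ve t_0$ is known and $\ve Z_c=e^{j\Theta_c'}\ve X_m^{(c)}$. The phases $\Theta_1'$ and $\Theta_2'$ are again i.i.d. uniform and independent of the inputs. Thus $\ve Z_1$ and $\ve Z_2$ are independent, and Lemma~\ref{lem:list} applies with $\ve v_c=\ve0$. Without overflow, use the first case below that applies.

\begin{enumerate}
\item $\|\ve Z_c\|<N^{3/4}$ for $c=1$ or $c=2$. Then $(U_{1,m},U_{2,m})$ has $O(N^7)$ values.
\item $\eta(\ve t)>N^{-1/2}$. Split by the dyadic size of $\eta(\ve t)$. Replace $U_{1,m}$ with the refined output $G$ of $e^{j\Theta_{1,m}}\ve M_m^{(1)}$ at $\ve X_m^{(1)}$, which has $O(N^4)$ values. Given $G$ and $\ve X_m^{(1)}$, Lemma~\ref{lem:rot}(a) leaves $\lessapprox N^{7/2}$ values of $(\hat{\ve V}(\ve t),[\ve Z_2])$. Each determines $U_{2,m}$ up to $O(1)$ possibilities.
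\item $([\ve Z_1],[\ve Z_2])\in\Lambda_{T(\ve t)}$. Split by $T=T(\ve t)$. There are $\lessapprox T^2N^3$ pairs of cells, and each fixes $\ve t$ to within $O(N)$. Lemma~\ref{lem:rot}(b) leaves $O(N^{9/2}/T^2)$ values of $\hat{\ve V}(\ve t)$. So $(U_{1,m},U_{2,m})$ has $\lessapprox N^{15/2}$ values.
\item The remaining case has probability $O(1/\log N)$, since $N^{-1/2}\le(\log N)^{-2}$. It contributes $O(1)$.
\end{enumerate}

With~\eqref{eq:overflow}, the average of the terms in braces in~\eqref{eq:single2} is at most $\frac{15}2\log N+O(\log\log N)$.\hfill$\square$

\section{Achievable Rates}\label{sec:rates}
\subsection{Sequential Focusing}
We prove Theorem~\ref{th:cpan}(b). For $K=2$, each rotation depends on one transmitter only. That transmitter draws i.i.d. CSCG vectors $\ve U_m$ with covariance $(P/4)\ve I$ and chooses its symbols in order.

Let $\ve H$ be the matrix at the other receiver whose newest symbol is $\ve X_m$. If possible, the transmitter chooses $\|\ve X_m-\ve U_m\|\le1$ so that both eigenvalues of $\ve H$ are in $2\pi\mathbb Z$. The rotation~\eqref{eq:cpan} is then $\ve I$. Otherwise it sends $\ve X_m=\ve U_m$. The power constraint holds for large $P$.

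We claim that, away from the block ends, the failure probability is at most some $\epsilon(P)\to0$. If $D'=0$ in~\eqref{eq:square}, the eigenvalues are $0$ and $\kappa\|\ve z+\ve v\|^2$. A suitable $\ve z$ exists once $\|\ve U_m+\ve v\|\ge\pi/\kappa$, and the claim follows.

If $D'\ne0$, it has a positive diagonal entry. The Stokes vector $\ve t_0$ of the last sum in~\eqref{eq:square} is then a nonzero polynomial in the older symbols. Up to an additive constant, we have
\begin{equation*}
(\tr\ve H,\|\ve t\|)=(\kappa\|\ve s\|,\|\kappa\ve s+\ve t_0\|),\qquad\ve s=\ve s(\ve z+\ve v).
\end{equation*}
This function of $\ve z$ has rank 2 wherever $\ve s\times\ve t_0\ne\ve0$. That condition holds almost surely at the finitely many normalized vectors $\ve U_k/\sqrt P$ involved, whose law depends on neither $P$ nor $m$.

Fix such a point. By the implicit function theorem, for small $\delta$ the image of the $\delta$-ball about the newest vector contains a disc of radius $b\delta$. Here $b>0$ depends on the point but is uniform over $\delta$-perturbations of the older vectors. Take $\delta=P^{-1/2}$ and undo the normalization. The disc has radius $b\sqrt P$, so it meets $(4\pi\mathbb Z)^2$ for large $P$. Dominated convergence proves the claim.

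A failure of the interfering transmitter is independent of the desired $\ve U_m$. Without failure, $\ve Y_m-\ve U_m$ has bounded power. Hence
\begin{equation*}
I(\ve U_m;\ve Y_m)\ge(1-\epsilon(P))(2\log P-O(1))-1.
\end{equation*}
Blocks separated by boundedly many zeros form a memoryless channel. Since the $\ve U_m$ are independent, the mutual information per block is at least $\sum_mI(\ve U_m;\ve Y_m)$. Using long blocks and treating interference as noise proves the result.\hfill$\square$

\subsection{Stokes Vectors as Common Messages}
We prove Theorem~\ref{th:zd}(b). Drop the time index. Let the inputs $\ve X_1,\ve X_2$ be independent CSCG with covariance $(P/2)\ve I$, and write $\ve S_c=\ve s(\ve X_c)$ and $p_c=\|\ve X_c\|^2$.

The phase of a symbol does not affect the other user. We therefore send a private message of rate $R''$ on the phases and a common message of rate $R'$ on the Stokes vectors. By symmetry, Han--Kobayashi coding~\cite{han},~\cite[Sec.~6.5]{kim} achieves $R'+R''$ for both users if
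\begin{align}
R''&<I(\ve X_1;\ve Y_1|\ve S_1,\ve S_2)\label{eq:hk1}\\
R'+R''&<I(\ve X_1;\ve Y_1|\ve S_2)\label{eq:hk2}\\
R'+R''&<I(\ve X_1,\ve S_2;\ve Y_1|\ve S_1)\label{eq:hk3}\\
2R'+R''&<I(\ve X_1,\ve S_2;\ve Y_1).\label{eq:hk4}
\end{align}
We show that the right sides are at least $\frac12$, $\frac32$, $\frac32$, and $2$ times $\log P$, up to $O(1)$. One may then choose $R''=\frac12\log P-O(1)$ and $R'=\frac34\log P-O(1)$.

The noiseless output $\ve Z=\ve M^{(1)}\ve X_1$ is a function of $(\ve X_1,\ve S_2)$. Each right side thus equals the information between $\ve Z$ and $\ve Y_1$ under the same conditioning. Applying one unitary matrix to both inputs applies it to $\ve Z$. So $\ve Z$ is isotropic with the norm of $\ve X_1$, and hence Gaussian. This settles~\eqref{eq:hk4}.

A uniform phase on a ring of radius $r$ carries at least $\log r-O(1)$ bits~\cite[Thm.~4]{ghozlan}. This settles~\eqref{eq:hk1}.

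Now condition on one $\ve S_c$, and use an orthonormal basis $\ve e_1,\ve e_2$ with $\ve e_1$ parallel to $\ve X_c$. The conditional law of $\ve Z$ is invariant under diagonal unitary matrices. Its two phases are thus i.i.d. uniform and independent of its moduli $r_1,r_2$. Let $\xi$ be $\|\ve Z\|$ or $r_2$. The receiver can estimate $\xi$ with bounded mean square error, so
\begin{equation}
I(\ve Z;\ve Y_1|\ve S_c)\ge h(\xi|\ve S_c)+\langle\log r_1\rangle+\langle\log r_2\rangle-O(1).
\label{eq:three}
\end{equation}
It remains to bound each of the three terms from below by $\frac12\log P-O(1)$. We use that the logarithm of the modulus of a nonzero polynomial in Gaussian variables is integrable. Let $\ve S=\ve S_1+\ve S_2$.

\subsubsection{Conditioning on $\ve S_2$}
Choose $\xi=\|\ve Z\|=\sqrt{p_1}$. We have $|p_1-p_2|\le\|\ve S\|\le p_1+p_2$ and
\begin{equation*}
(\ve S\cdot\sig)\ve X_1=(p_1-p_2)\ve X_1+2(\ve X_2^H\ve X_1)\ve X_2.
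\end{equation*}
Inserting this in~\eqref{eq:V} gives
\begin{equation*}
r_1\ge|\ve e_1^H\ve X_1|,\qquad r_2\ge|\ve e_2^H\ve X_1|\frac{|p_1-p_2|}{p_1+p_2}.
\end{equation*}
Both lower bounds and $\xi$ scale as $\sqrt P$. This settles~\eqref{eq:hk2}.

\subsubsection{Conditioning on $\ve S_1$}
Choose $\xi=r_2$. Let $\ve u=\ve S/\|\ve S\|$, and let $\alpha$ be the angle between $\ve u$ and $\ve S_1$. Let $\theta=g\|\ve S\|/2$ and $\vartheta=\theta\bmod\pi$. From~\eqref{eq:V},
\begin{equation}
r_1\ge\sqrt{p_1}\,|\cos\alpha|,\qquad r_2=\sqrt{p_1}\sin\alpha\sin\vartheta.
\label{eq:moduli}
\end{equation}
The means of $\log|\cos\alpha|$ and $\log\sin\alpha$ are finite and independent of $P$.

By~\eqref{eq:volume}, $h(\ve S|\ve S_1)=h(\ve S_2)=3\log P+O(1)$. Polar coordinates give
\begin{align*}
h(\|\ve S\|\,|\,\ve S_1,\ve u)&\ge h(\ve S|\ve S_1)-\log4\pi-2\langle\log\|\ve S\|\rangle\\
&\ge\log P-O(1).
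\end{align*}
Since $\langle\theta\rangle\lesssim P$, we also have $H(\lfloor\theta/\pi\rfloor)\le\log P+O(1)$. Therefore $h(\vartheta|\ve S_1,\ve u)\ge-O(1)$.

Comparing with the density proportional to $|\cos\vartheta|^{-1/2}$ gives $h(\vartheta)\le\frac12\langle\log|\cos\vartheta|\rangle+O(1)$. Thus $\langle\log|\cos\vartheta|\rangle\ge-O(1)$, and likewise for $\sin\vartheta$. The sine is two-to-one on $[0,\pi)$, so
\begin{equation*}
h(\sin\vartheta|\ve S_1,\ve u)\ge h(\vartheta|\ve S_1,\ve u)-1+\langle\log|\cos\vartheta|\rangle\ge-O(1).
\end{equation*}
With~\eqref{eq:moduli} and $h(r_2|\ve S_1)\ge h(r_2|\ve S_1,\ve u)$, all three terms of~\eqref{eq:three} have the required size. This settles~\eqref{eq:hk3}.\hfill$\square$

\section{Conclusions}\label{sec:concl}
We showed that polarization coupling reduces the capacity pre-log in two WDM rotation models, even with perfect channel knowledge and jointly designed codes. The loss starts at three users for the finite-memory 2pCPAN rotation and at two users for the zero-dispersion model. For two users in the latter model, the second polarization multiplies the sum pre-log by a factor between $5/4$ and $15/8$.

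The exact factor remains open, as does the question of whether the second polarization increases the pre-log at all for many users. Our bounds are asymptotic in power and do not quantify the gap observed in~\cite{garcia} at practical powers. An extension to the full Manakov equation would have to include the residual additive interference, FWM, and signal-noise mixing.

\end{document}
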